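# Tractable g-Entropic Risk Measures: A Characterization under the Nonuniform Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract** The entropic value-at-risk (EVaR) of a sum of independent random variables is easy to compute because moment-generating functions multiply. We determine which other g-entropic risk measures share this property. A risk measure is called tractable if circuits of size polynomial in $L$ evaluate it within $2^{-L}$ on sums of independent, finitely supported variables described by $L$ bits. Under the nonuniform exponential time hypothesis, and for every divergence function $g$ and every nondegenerate divergence level, we prove that tractability holds if and only if the conjugate $g^*$ can be approximated within $2^{-L}$, on an explicit interval, by polynomially many complex exponentials. Every tractable measure of this kind can then be computed from polynomially many values of the moment-generating function. The Hellinger, Burg, Neyman and Jensen–Shannon divergences admit polynomial-time algorithms unconditionally. Under the same hypothesis, the Pearson, total variation and Le Cam divergences are intractable at all nondegenerate levels.

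**Keywords** Coherent risk measure · Computational complexity · Entropic value-at-risk (EVaR) · Exponential sum · g-entropic risk measure · Large sieve · Moment-generating function

## 1 Introduction

A coherent risk measure [1] is useful in stochastic optimization only if it can be evaluated. The basic test case is a sum of independent losses, which has a short description but may take exponentially many values. Ahmadi-Javid [2] introduced the *entropic value-at-risk* (EVaR) to pass this test. Like the Bernstein approximation of Nemirovski and Shapiro [3], it uses only the moment-generating function. The same paper placed the EVaR in the class of *g-entropic* risk measures, which are the worst-case expectations over divergence balls. This class is now standard in distributionally robust optimization [4, 5].

Two questions arise from [2]. Which other members of the class can be computed efficiently for independent sums? Can any of them owe its efficiency to something other than the moment-generating function?

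The known negative results concern particular functionals. Tail probabilities of independent sums are #P-hard [6]. Hanasusanto et al. [7] proved #P-hardness, at high accuracy, for linear two-stage programs with independent uniform data. If the running time may be polynomial in the reciprocal of the error, then the approximation scheme of Li and Shi [8] applies to tail probabilities, and Li [9] gives sample complexity bounds for divergence risk measures. Agrawal et al. [10] give linear-time algorithms for some divergence risk measures when all outcomes are listed. Our concern is the accuracy attainable for the EVaR, where the cost is polynomial in the number of correct digits.

On the positive side, it is a known idea to replace a loss function by a sum of exponentials. Nemirovski [11] used it to tighten the Bernstein approximation, and Li and Deshpande [12] used it for expected utility maximization. Short exponential sums for power functions are studied in [13].

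This paper proves the converse. Under the nonuniform exponential time hypothesis, and at any nondegenerate divergence level, a g-entropic risk measure has polynomial-size circuits *if and only if* $g^*$ has short approximations by exponential sums. Thus any efficient method for such a measure can be replaced by one that consults only the moment-generating function and the largest possible loss. No smoothness or growth condition is placed on $g$. We obtain the same criterion for the expectation of an arbitrary Lipschitz loss function. To our knowledge, no necessary and sufficient condition was previously known for either problem.

The main step shows that a function with many significant frequencies can be used to decide satisfiability, however those frequencies are arranged. The encoding of formulas by sparse trigonometric polynomials goes back to Plaisted [14]. We use the large sieve to adapt such an encoding to an arbitrary set of frequencies.

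Section 2 fixes the definitions. Section 3 treats expected losses. Section 4 proves the characterization of g-entropic risk measures (Theorem 4.1), and Sect. 5 applies it to classical divergences. Section 6 concludes.

## 2 Mathematical Preliminaries

A *divergence function* is a closed convex function $g:\mathbb R\to[0,+\infty]$ with $g(1)=0$ and $g(z)=+\infty$ for $z<0$. The g-entropic risk measure at level $\beta$ is
$$\mathrm{ER}_{g,\beta}(X):=\sup\{\mathrm E(ZX):\ \mathrm E(Z)=1,\ \mathrm E\,g(Z)\le\beta\}.$$
The requirement $g\ge0$ is a normalization, since subtracting a multiple of $z-1$ does not change the measure. Put $\psi:=g^*$. This function is convex and nondecreasing, with $\psi(0)=0$ and $\psi(x)\ge x$. By [2, Theorem 5.1], for bounded $X$ and $\beta>0$,
$$\mathrm{ER}_{g,\beta}(X)=\inf_{t>0,\,m\in\mathbb R}\Phi_X(t,m),\qquad \Phi_X(t,m):=m+t\beta+t\,\mathrm E\,\psi\Big(\frac{X-m}{t}\Big).\tag{1}$$

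**Definition 2.1** A level $\beta>0$ is *nondegenerate* if there are points $z_0<1<z_1$ in the domain of $g$ such that the chord of $g$ between them has height greater than $\beta$ at $1$.

At any other level the constraint only confines $Z$ to an interval. The measure is then a mixture of the mean with a conditional value-at-risk or with the worst case, and the shape of $g$ plays no role. We leave these levels aside.

An *instance of size* $L$ lists the rational values and probabilities of independent, finitely supported variables $X_1,\dots,X_n$, using at most $L$ bits. Their sum $X$ satisfies $|X|\le2^L$, and each of its atoms has probability at least $2^{-L}$.

**Definition 2.2** A functional is *tractable* if Boolean circuits of size $L^{O(1)}$ compute its value at $X$ within $2^{-L}$ for all instances of size $L$.

Circuits allow us to treat every $g$, computable or not. Any deterministic or bounded-error randomized polynomial-time algorithm yields such circuits [15]. Corollary 4.1 returns from circuits to algorithms. Our lower bounds use the following nonuniform, almost-everywhere form of the exponential time hypothesis [16].

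**(H)** *There is $c>0$ such that, for all large $n$, every circuit deciding the satisfiability of 3-CNF formulas in $n$ variables has at least $2^{cn}$ gates.*

Let $g'$ be the right derivative of $g$, equal to $+\infty$ at and beyond the right endpoint of its domain. Set
$$b_L:=\min\{2^L,g'(2^L)\},\qquad I_L:=[-2^L,b_L].\tag{2}$$
For $x\le b_L$, the supremum defining $\psi(x)$ may be restricted to $0\le z\le 2^L$. Hence $\psi$ is $2^L$-Lipschitz on $]-\infty,b_L]$.

More generally, call a real function $f$ *admissible* for intervals $I_L=[-2^L,b_L]$ if $b_L$ is nondecreasing, $0\le b_L\le2^L$, $f(0)=0$, and $f$ is $2^L$-Lipschitz on $I_L$. Examples are $\psi$ with the intervals (2), and every 1-Lipschitz function vanishing at $0$, with $b_L=2^L$. Tractability of $\mathrm Ef(X)$ refers to instances of size $L$ whose sum takes values in $I_L$.

**Definition 2.3** Let $N_f(L)$ be the least $s$ for which there are $c_j,\zeta_j\in\mathbb C$ with
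$$\Big|f(x)-\sum_{j=1}^{s}c_je^{\zeta_j(x-b_L)}\Big|\le2^{-L}\qquad(x\in I_L).\tag{3}$$
We say that $f$ has *short expansions* if (3) can be achieved for all $L$ with $s\le L^{O(1)}$, $\operatorname{Re}\zeta_j\ge0$ and $|c_j|,|\zeta_j|\le2^{L^{O(1)}}$.

For odd $\ell$ we use the majority polynomial
$$\mathrm{Maj}_\ell(u):=\sum_{j>\ell/2}\binom{\ell}{j}u^j(1-u)^{\ell-j}.$$
It increases from $0$ to $1$ on $[0,1]$, and its coefficients have modulus at most $3^\ell$. By Hoeffding's inequality,
$$\mathrm{Maj}_\ell(\tfrac12-s)=1-\mathrm{Maj}_\ell(\tfrac12+s)\le e^{-2\ell s^2}\qquad(0\le s\le\tfrac12).\tag{4}$$

In all proofs $L$ is sufficiently large. Real constants used by a circuit are built into it to polynomially many bits. We write $\delta_x$ for the unit mass at $x$, $*$ for convolution, and $\langle u,v\rangle=\sum_xu(x)v(x)$.

## 3 Expected Losses of Independent Sums

Throughout this section $f$ is admissible. We first show that a bound on the number of exponentials suffices, whatever their coefficients are. The proof is an approximate version of the passage from Hankel matrices to weighted automata [17].

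**Lemma 3.1** *If $N_f(L)\le L^{O(1)}$, then $\mathrm Ef(X)$ is tractable.*

*Proof* Pad the instance so that $n=L$. Write $X=b_L-\sum_{i=0}^nY_i$, where $Y_0=b_L-\max X$ and $Y_i=\max X_i-X_i$. Each $Y_i$ lies in $[0,2^{L+1}]$. Rounding these variables to multiples of $2^{-4L}$ changes $\mathrm Ef(X)$ by less than $2^{-2L}$. Listing their binary digits consecutively gives
$$\sum_iY_i=\sum_{\tau=1}^Te_\tau d_\tau,\qquad e_\tau\in\{0,1\},\quad T=O(L^2),$$
with fixed weights $d_\tau>0$ whose total $R$ is $2^{O(L)}$.

Put $s=N_f(L^3)$ and $\varepsilon=2^{-L^3}$. On $[0,R]^2$, the kernel $K(x,y)=f(b_L-x-y)$ is within $\varepsilon$ of a kernel $K'$ of rank at most $s$. Let $\Omega_\tau$ be the set of subset sums of $d_1,\dots,d_\tau$. Among the rows $K'(x,\cdot)$ with $x\in\Omega_\tau$, choose a basis of their span with maximal volume, and let $S_\tau\subseteq\Omega_\tau$ index it. By Cramer's rule, each of these rows is a combination of the basis rows with coefficients of modulus at most one. Take $S_0=\{0\}$.

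Let $v_\tau(y)=(K(x,y))_{x\in S_\tau}$. Since $K(x,y+ed_\tau)=K(x+ed_\tau,y)$, there are matrices $M_{\tau,e}$, with entries of modulus at most one, such that
$$\|v_{\tau-1}(y+ed_\tau)-M_{\tau,e}v_\tau(y)\|_\infty\le(s+1)\varepsilon\qquad(0\le y\le R-d_\tau).$$
Consequently
$$\Big|f\Big(b_L-\sum_\tau e_\tau d_\tau\Big)-M_{1,e_1}\cdots M_{T,e_T}v_T(0)\Big|\le T(s+1)^T\varepsilon\le2^{-2L}.$$
Build the matrices and $v_T(0)$ into the circuit. By independence, the expected matrix product is the product of the expectations of the blocks belonging to $Y_0,\dots,Y_n$. Each of these is a sum over the listed values of one variable. □

The converse needs two lemmas. The first says that any large separated set of frequencies can represent all truth assignments.

**Lemma 3.2** *Let $A$ be a positive integer. Suppose that $\Theta\subset\mathbb R/2\pi\mathbb Z$ has at least $16^{n+2}$ points, at mutual distances at least $2\pi/A$. Then there are $a_1,\dots,a_n\in\{1,\dots,A\}$ such that, for every $\sigma\in\{-1,1\}^n$, some $\theta\in\Theta$ satisfies*
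$$\sigma_i\cos(a_i\theta)\ge\tfrac14\qquad(i=1,\dots,n).$$

*Proof* The large sieve inequality [18], in its dual form, states that for every $\Gamma\subseteq\Theta$ and $N\ge1$,
$$\sum_{a=1}^{N}\Big|\sum_{\theta\in\Gamma}e^{ia\theta}\Big|^2\le(N+A)|\Gamma|.$$
Call $a\le A$ *bad* for $\Gamma$ if the average of $e^{ia\theta}$ or of $e^{2ia\theta}$ over $\Gamma$ has modulus greater than $1/20$. Taking $N=2A$ shows that at most $2400A/|\Gamma|$ values are bad.

Let $a$ not be bad, and put $c=\pm\cos(a\theta)$ with either fixed sign. Then
$$\tfrac32\,\mathbf 1_{\{c\ge1/4\}}\ge(c+1)(c-\tfrac14)=\tfrac14+\tfrac34c+\tfrac12\cos(2a\theta).$$
The right-hand side has average at least $3/16$. So $c\ge1/4$ on at least one eighth of $\Gamma$.

Suppose that $a_1,\dots,a_j$ have been chosen, with $j<n$, and that each of the $2^j$ sign patterns is realized on a set of at least $8^{-j}|\Theta|$ points. At most $2400\cdot16^jA/|\Theta|<A$ values are bad for one of these sets. Any other value can serve as $a_{j+1}$. □

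The second lemma is a quantitative form of the Schwartz–Zippel argument.

**Lemma 3.3** *Let $\Pi$ be a polynomial in $p$ variables, of degree at most $p$ in each, with a coefficient of modulus at least $\tau$. If $t$ is uniform on $\{1,\dots,2p^2\}^p$, then $|\Pi(t)|\ge\tau(16p^2)^{-p^2}$ with probability at least $1/2$.*

*Proof* Put $R=2p^2$. Consider a univariate polynomial $q(t)=c\prod_j(t-\xi_j)$ of degree at most $p$. All but at most $p$ integers $t\in[1,R]$ are at distance at least $1/2$ from every root, and these satisfy $|t-\xi_j|\ge\max\{1,|\xi_j|\}/(4R)$. Every coefficient of $q$ has modulus at most $2^p|c|\prod_j\max\{1,|\xi_j|\}$. For such $t$, therefore, $|q(t)|$ is at least $(8R)^{-p}$ times the largest modulus of a coefficient.

Now substitute the variables of $\Pi$ one at a time. Except with probability $p/R$, each substitution reduces the largest modulus of a coefficient by a factor of at most $(8R)^p$. □

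We say that $f$ has *short local expansions* if there is a polynomial $P$ with the following property. Whenever $y\ge2^{-3L}$ and $[a-y,a+y]\subseteq I_L$, the function $f$ is within $2^{-L}$, for $|x-a|\le y/P(L)$, of a sum
$$\sum_{j\le P(L)}c_je^{i\omega_jx},\qquad \omega_j\in\mathbb R,\quad |c_j|,|\omega_j|\le2^{P(L)}.$$

**Proposition 3.1** *Assume (H). If $\mathrm Ef(X)$ is tractable for identically distributed summands, then $f$ has short local expansions.*

*Proof* Fix $L,a,y$. All bounds below are uniform in $a$ and $y$.

*Step 1: The local spectrum.* Put $h=2^{-5L}y$ and $F(x)=f(a+hx)$ for $|x|\le2^{5L}$. Then $|F|\le4^L$, and $F$ is $2^{-3L}$-Lipschitz. Until Step 6, all arguments of $F$ are integers. Set
$$W=\lfloor2^{5L}/L^9\rfloor,\quad A=\lfloor W/L^9\rfloor,\quad J=15L,\quad k=L^7,\quad\ell=2L+1.$$
Let $Q=2^p$ be the least power of two with $Q\ge8JW$. Then $p\le5L$.

Let $u$ be the uniform distribution on the integers in $[-W,W]$, and define
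$$w=\mathbf 1_{[-(J+1)W,(J+1)W]}*u^{*J}.$$
This window takes values in $[0,1]$, equals one on $[-W,W]$, and vanishes for $|x|>(2J+1)W$. Write $\hat w(\theta)=\sum_xw(x)e^{i\theta x}$. Since $|\hat u(\theta)|\le\pi/(2W|\theta|)$ for $0<|\theta|\le\pi$,
$$|\hat w|\le Q\ \text{ everywhere},\qquad|\hat w(\theta)|\le2^{-J}Q\ \text{ for }\pi/W\le|\theta|\le\pi.\tag{5}$$

Define
$$V(\theta)=\sum_xF(x)w(x)e^{-i\theta x},\qquad \Theta=\big\{\theta\in(2\pi/Q)\mathbb Z\,\cap\,]-\pi,\pi]:\ |V(\theta)|\ge2^{-2L}\big\}.$$
We shall prove that $|\Theta|\le L^{O(1)}$.

A greedy choice gives a subset $\Theta'$ that is $2\pi/A$-separated on the circle and satisfies $|\Theta|\le O(L^{10})|\Theta'|$. We may suppose that $|\Theta'|\ge16^3$. Let $n$ be the largest integer with $16^{n+2}\le|\Theta'|$. Then $n\le2L$. Fix $a_1,\dots,a_n$ by applying Lemma 3.2 to $\Theta'$. We construct a circuit of size $L^{O(1)}$ for satisfiability in $n$ variables.

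*Step 2: Encoding a formula.* Consider a 3-CNF formula with $m\le8n^3$ distinct clauses. Given $\theta$, set the variables independently, making the $i$th one true with probability $\mathrm{Maj}_\ell((1+\cos a_i\theta)/2)$. Let $G(\theta)\in[0,1]$ be the expected fraction of satisfied clauses.

Each clause involves at most three variables. Hence
$$G(\theta)=\sum_xB(x)e^{i\theta x},$$
where $B$ is real, even, supported in $[-3\ell A,3\ell A]$, and has at most $m(2\ell+1)^3$ nonzero entries. These entries are rational and computable in polynomial time. Put
$$K=B^{*k},\qquad H=F*K.$$
Then $\hat K=G^k$, and $K$ is even and supported in $[-W,W]$.

If the formula is unsatisfiable, then $G\le1-1/m$ everywhere. So $|K|\le e^{-k/m}\le e^{-L^4/64}$, and
$$|H(x)|\le2^{O(L)}e^{-L^4/64}\qquad(|x|\le2^{5L}-W).\tag{6}$$

*Step 3: Satisfiable formulas.* Suppose that there is a satisfying assignment, and let $\theta_*\in\Theta'$ realize its sign pattern. For $|\theta-\theta_*|\le\pi/W$, each $\cos(a_i\theta)$ has the prescribed sign and modulus at least $1/8$. Every clause contains a true literal, so (4) gives $G(\theta)\ge1-e^{-\ell/128}$. Thus $G(\theta)^k\ge1/2$ on this arc.

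Put $v(x)=w(x)e^{-i\theta_*x}$. The geometric sum formula gives $v=K*v_1+v_2$, where
$$v_1=\sum_{j=0}^{J-1}(\delta_0-K)^{*j}*v,\qquad v_2=(\delta_0-K)^{*J}*v.$$
Both sequences are supported in $]-Q/2,Q/2[$. We have $|\hat v_1|\le JQ$. We also have
$$|\hat v_2(\theta)|=(1-G(\theta)^k)^J\,|\hat w(\theta-\theta_*)|\le2^{-J}Q,$$
using $G^k\ge1/2$ on the arc and (5) off it. By Fourier inversion the same bounds hold for $|v_1|$ and $|v_2|$. Therefore
$$2^{-2L}\le|V(\theta_*)|=|\langle H,v_1\rangle+\langle F,v_2\rangle|\le JQ^2\max_{|x|<Q/2}|H(x)|+2^{-3L},$$
and so
$$\max_{|x|<Q/2}|H(x)|\ge2^{-13L}.\tag{7}$$

*Step 4: Distinguishing the two cases.* The subset sums of $(e_1,\dots,e_p)=(1,2,\dots,2^{p-2},-2^{p-1})$ are the integers in $[-Q/2,Q/2[$. Define
$$C_t=\delta_0+\sum_{j=1}^pt_j\delta_{e_j},\qquad\Pi(t)=\langle H,C_t^{*p}\rangle=\langle F,B^{*k}*C_t^{*p}\rangle.$$
The coefficient of $\prod_{j\in S}t_j$ in $\Pi$ is a positive integer multiple of $H(\sum_{j\in S}e_j)$.

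Draw $t$ as in Lemma 3.3. For a satisfiable formula, (7) gives $|\Pi(t)|\ge2^{-L^3}$ with probability at least $1/2$. For an unsatisfiable formula, (6) gives $|\Pi(t)|\le2^{-2L^3}$ for every draw, because $C_t^{*p}$ has mass at most $(1+2p^3)^p$.

*Step 5: Computing the test.* Write $B=B^+-B^-$ with $B^\pm\ge0$, and consider the polynomial
$$(r,s)\mapsto\big\langle F,(B^++rB^-+sC_t)^{*(k+p)}\big\rangle.$$
At positive integers $r,s$, its value is a known multiple of $\mathrm Ef(X)$. Here $X$ is a sum of $k+p$ independent copies of $a/(k+p)+h\xi$, and the law of $\xi$ is proportional to $B^++rB^-+sC_t$. Since $(k+p)Q/2\le2^{5L-1}$, this sum lies in $[a-y/2,a+y/2]$.

After the values of the summands are rounded, the assumed circuits give this expectation to any polynomial number of bits. Interpolation on the grid $\{1,\dots,k+p+1\}^2$ recovers the polynomial, with a loss of polynomially many bits. At $r=-1$, its coefficient of $s^p$ is $\binom{k+p}{p}\Pi(t)$.

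We now have a randomized circuit of size $L^{O(1)}$ for satisfiability, with one-sided error at most $1/2$. There are at most $2^{8n^3}$ formulas. After $8n^3+1$ repetitions, some fixed choice of the random draws is correct for all of them. Hypothesis (H) gives $n=O(\log L)$, and hence $|\Theta|\le L^{O(1)}$.

*Step 6: The expansion.* By discrete Fourier inversion, the sum
$$S(x)=Q^{-1}\sum_{\theta\in\Theta}V(\theta)e^{i\theta x}$$
is within $2^{-2L}$ of $F$ at the integers in $[-W,W]$. Its coefficients have modulus at most $4^L$.

To pass to real $x$, let $\gamma$ be the centered normal density with standard deviation $L$. Poisson summation gives $\sum_j\gamma(x-j)=1+O(e^{-L^2})$ and
$$\sum_{j\in\mathbb Z}S(j)\gamma(x-j)=\tilde S(x)+2^{O(L)}O(e^{-L^2}),\qquad \tilde S(x):=Q^{-1}\sum_{\theta\in\Theta}V(\theta)e^{-L^2\theta^2/2}e^{i\theta x}.$$
Let $|x|\le W/2$. The terms with $|j-x|>L^2$ contribute at most $2^{O(L)}e^{-L^2/2}$. For the others, $|S(j)-F(x)|\le2^{-2L}+L^22^{-3L}$. Thus $|\tilde S(x)-F(x)|\le2^{-L}$.

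In the original variable, this approximation holds within distance $hW/2\ge y/(4L^9)$ of $a$. Its frequencies have modulus at most $\pi/h\le\pi2^{8L}$. □

**Lemma 3.4** *If $f$ has short local expansions, then it has short expansions.*

*Proof* Write $P=P(L+4)$, where we may assume that $P\ge L$, and put $\varphi(y)=f(b_L-y)$. Let
$$y_j=2^{-2L-4}\big(1+\tfrac1{4P}\big)^j,\qquad j=0,\dots,q,$$
where $q=O(LP)$ is the first index with $y_q\ge2^{L+2}$. Each interval $[b_L-2y_j,b_L]$ lies in $I_{L+4}$. So there is a local expansion $T_j$ within $2^{-L-4}$ of $\varphi$ for $|y-y_j|\le y_j/P$. Its frequencies are real, so $|T_j|\le P2^P$ on $\mathbb R$.

Choose an odd $\ell$ of order $P^4$, and define for $y\ge0$
$$\sigma_j(y)=\mathrm{Maj}_\ell(2^{-y/y_j}),\qquad\chi_j=\sigma_{j+1}-\sigma_j\ge0.$$
By (4), $\chi_j(y)\le e^{-cP^2}$ when $|y-y_j|>y_j/P$, with an absolute constant $c>0$. Also, $\sum_{j<q}\chi_j=\sigma_q-\sigma_0$ lies between $1-2e^{-cP^2}$ and $1$ on $[2y_0,3y_q/4]$. On that interval, $T=\sum_{j<q}\chi_jT_j$ is therefore within $2^{-L-2}$ of $\varphi$.

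By the Lipschitz bound, $T(b_L-x+2y_0)$ is within $2^{-L}$ of $f(x)$ on $I_L$. Expanding the majority polynomials gives a sum of the form (3) with all the required bounds. □

**Theorem 3.1** *Assume (H). For an admissible $f$, the following are equivalent:*

(a) *$\mathrm Ef(X)$ is tractable;*

(b) *$\mathrm Ef(X)$ is tractable for identically distributed summands;*

(c) *$f$ has short expansions;*

(d) *$N_f(L)\le L^{O(1)}$.*

*Proof* The implications (a)⇒(b) and (c)⇒(d) are immediate. Proposition 3.1 and Lemma 3.4 give (b)⇒(c), and Lemma 3.1 gives (d)⇒(a). □

## 4 g-Entropic Risk Measures

Fix a divergence function $g$ and a nondegenerate level $\beta$. We write $\mathrm{ER}(\mu)$ for the risk of a variable with law $\mu$. Constants may depend on $g$ and $\beta$.

**Lemma 4.1** *Let $|X|\le2^L$, $M=\operatorname{ess\,sup}X$ and $\Pr(X=M)\ge2^{-L}$. Given $M$, one can compute $\mathrm{ER}_{g,\beta}(X)$ within $2^{-L}$, with polynomial work, from polynomially many values $\mathrm E\psi((X-m)/t)$. These are needed to polynomially many bits, and only when $(X-m)/t$ takes values in $I_{3L+1}$.*

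*Proof* We restrict the domain in (1). The quantity $t\psi(x/t)$ is nonincreasing in $t$, so imposing $t\ge2^{-2L}$ costs at most $\beta2^{-2L}$. Since $\Phi_X\ge\mathrm E(X)+t\beta$, we may impose $t\le2^{2L}$. Since $1\in\partial\psi(0)$, we may impose $-2^L\le m\le M$. With $L'=3L+1$, we now have $|X-m|/t\le2^{L'}$.

To the right of $g'(2^{L'})$, the function $\psi$ is infinite or has slope at least $2^{L'}$. Because of the atom at $M$, increasing $m$ does not increase $\Phi_X$ as long as $(M-m)/t>g'(2^{L'})$. We may thus also impose $m\ge M-tb_{L'}$.

On the resulting polygon, $\Phi_X$ is convex and $2^{O(L)}$-Lipschitz. Nested ternary search finds its minimum to the required accuracy. □

The reverse reduction is less direct, because the infimum in (1) could be easier to compute than its objective. We find a law at which the minimizer is stable and perturb it. This law is chosen to be infinitely divisible, so that the perturbed laws are again independent sums.

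**Lemma 4.2** *There are points $x_0<x_1$, a selection $z(x)\in\partial\psi(x)$ on $\bigcup_LI_L$, and a variable*
$$X_*=x_1-d_1N_1-d_2N_2,\qquad d_1=x_1-x_0,\quad d_2>0,$$
*with $N_1,N_2$ independent Poisson variables of positive means, such that*
$$\mathrm E\,z(X_*)=1,\qquad\mathrm E\,g(z(X_*))=\beta.$$
*Moreover, for some $c>0$, for $i=0,1$, and for all $x$ near $x_i$,*
$$\psi(x)\ge\psi(x_i)+z(x_i)(x-x_i)+c(x-x_i)^2.\tag{8}$$

*Proof* A convex function has a second-order expansion at almost every interior point of its domain. We may therefore take $z_0,z_1$ in Definition 2.1 to be such points. Put $x_i=g'(z_i)$. Then $x_0<x_1$, since $g$ is not affine on $[z_0,z_1]$.

For small $|s|$ we have $g(z_i+s)\le g(z_i)+x_is+Cs^2$, with $C>0$. Inserting $z_i+s$ with $s=(x-x_i)/(2C)$ into the definition of $\psi(x)$ gives (8), with $z(x_i):=z_i$. At all other points, let $z(x)$ be the left derivative of $\psi$. Then $z$ is nondecreasing, and
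$$g(z(x))=xz(x)-\psi(x).\tag{9}$$
In particular, $0\le z(x)\le z_1$ and $g(z(x))=O(1+|x|)$ for $x\le x_1$.

Give $N_1,N_2$ the means $\lambda\tau$ and $\lambda(1-\tau)$, where $\tau\in[0,1]$. The function $z$ is nonconstant along each progression $x_1-d_j\mathbb N$. Hence $\mathrm E\,z(X_*)$ decreases strictly in $\lambda$, from $z_1>1$ to a limit at most $z_0<1$. So there is a unique $\lambda(\tau)$, continuous in $\tau$, for which $\mathrm E\,z(X_*)=1$. The corresponding value $D(\tau)=\mathrm E\,g(z(X_*))$ is continuous as well.

For $\tau=1$, the variable $z(X_*)$ avoids $]z_0,z_1[$. Outside this interval $g$ lies above the line through its chord, so $D(1)>\beta$.

For $\tau=0$, (9) and the inequality $\psi(x)\ge x$ give
$$D(0)\le\operatorname{cov}(X_*,z(X_*))\le z_1\sqrt{\lambda(0)d_2^2}.$$
As $d_2\to0$, the product $\lambda(0)d_2$ stays bounded. Otherwise $X_*\to-\infty$ in probability along a subsequence, which contradicts $\mathrm E\,z(X_*)=1$. Hence $D(0)<\beta$ for small $d_2$, and then $D(\tau)=\beta$ for some $\tau\in\,]0,1[$. □

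Put $\eta=2^{-5L}$ and $D_L=[-2^{L+1},\max\{x_1,b_L-2^{-3L}\}]$. Call a finitely supported law $\mu$ on $D_L$ *balanced* if
$$\mu(\{x_i\})\ge\tfrac12\Pr(X_*=x_i)\ \ (i=0,1),\qquad\Big|\int z\,d\mu-1\Big|\le\eta,\qquad\Big|\int g\circ z\,d\mu-\beta\Big|\le\eta.$$

**Lemma 4.3** *If $\mu$ and $\mu'$ are balanced, then*
$$\Big|\mathrm{ER}(\mu')-\mathrm{ER}(\mu)-\int\psi\,d(\mu'-\mu)\Big|\le2^{-2L}\|\mu'-\mu\|_1.$$

*Proof* Let $X$ have law $\mu$, and put $Z=z(X)$ and $U=(X-m)/t$. By (9),
$$\Phi_X(t,m)-\Phi_X(1,0)=t\,\mathrm E\big[\psi(U)+g(Z)-ZU\big]+m(1-\mathrm EZ)+(t-1)(\beta-\mathrm Eg(Z)).$$
The bracket is nonnegative. Let $\Delta=|t-1|+|m|$ be small. On $\{X=x_i\}$, (8) bounds the bracket below by $c(m+(t-1)x_i)^2/t^2$. Since $x_0\ne x_1$, the whole difference is at least $c'\Delta^2-\eta\Delta$ for a constant $c'>0$. By convexity and lower semicontinuity, $\Phi_X$ has a global minimizer $(t,m)$ with $\Delta=O(\eta)$.

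For this minimizer and $x\in D_L$, we have $|(x-m)/t-x|=O(2^L\eta)\le2^{-3L}$. We claim that $(x-m)/t\le b_L$. This is clear for $x\le b_L-2^{-3L}$. If $x_1$ is interior to the domain of $\psi$, this covers all of $D_L$, because $b_L$ increases to the right endpoint of that domain. Otherwise $x_1=b_L$ is that endpoint. Finiteness of $\Phi_X(t,m)$ then forces $(x_1-m)/t\le b_L$, and the claim follows again.

The Lipschitz bound now gives
$$|t\psi((x-m)/t)-\psi(x)|=O(4^L\eta)\le2^{-2L}\qquad(x\in D_L).$$
Using $(t,m)$ as a trial point for $\mu'$, we obtain
$$\mathrm{ER}(\mu')-\mathrm{ER}(\mu)\le\int\psi\,d(\mu'-\mu)+2^{-2L}\|\mu'-\mu\|_1.$$
Interchanging $\mu$ and $\mu'$ gives the other inequality. □

**Proposition 4.1** *If $\mathrm{ER}_{g,\beta}$ is tractable, then $\mathrm E\psi(X)$ is tractable for identically distributed summands.*

*Proof* Let $X$ have law $\nu^{*k}$, supported in $I_L$, where $k\le L$. Shift $\nu$ to the left by $2^{-3L}/k$. This changes $\mathrm E\psi(X)$ by at most $2^{-2L}$ and places $X$ in $D_L$.

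The law of $X_*$ is the $k$th convolution power of the law of $x_1/k-d_1N_1'-d_2N_2'$, where the Poisson means are divided by $k$. Let $\pi$ be the latter law conditioned on $N_1',N_2'\le L^2$. Define
$$\varepsilon=2^{-L^2},\qquad A=(1-\varepsilon)\pi+\varepsilon\nu,\qquad s=\varepsilon/3,$$
$$\mu=A^{*k},\qquad\mu'=\frac{A^{*k}+s^k\nu^{*k}}{1+s^k}.$$
Both laws are supported in $D_L$ and are within $O(L2^{-L^2})$ of the law of $X_*$ in total variation. On $D_L$, the functions $z$, $g\circ z$ and $\psi$ are bounded by $2^{O(L)}$. To the left of $D_L$ they grow at most linearly, and the Poisson tails contribute less than $2^{-L^2}$. Hence both laws are balanced, with errors at most $2^{-L^2/2}$, and
$$\Big|\int\psi\,d\mu-\mathrm E\psi(X_*)\Big|\le2^{-L^2/2}.$$

Put $\kappa=s^k/(1+s^k)\ge2^{-O(L^3)}$. Then $\mu'-\mu=\kappa(\nu^{*k}-\mu)$, and Lemma 4.3 yields
$$\mathrm E\psi(X)=\mathrm E\psi(X_*)+\frac{\mathrm{ER}(\mu')-\mathrm{ER}(\mu)}{\kappa}+O(2^{-2L}).\tag{10}$$

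It remains to present $\mu'$ as an independent sum. In the convolution algebra,
$$A^{*k}+s^k\nu^{*k}=\prod_{\omega^k=-1}(A-\omega s\nu).$$
The factors belonging to a conjugate pair $\omega,\bar\omega$ have the product
$$A*\big((1-\varepsilon)\pi+(\varepsilon-2s\operatorname{Re}\omega)\nu\big)+s^2\,\nu*\nu.$$
This is a positive measure with polynomially many atoms. For odd $k$, the remaining factor $A+s\nu$ is positive too. After normalization, these measures are the laws of the required summands.

Finally, round the probabilities of all summands so finely that $\mu$ and $\mu'$ move by at most $\kappa2^{-L^2}$ in total variation. They remain balanced, and (10) remains valid. Then round the values, using the fact that the risk measure is 1-Lipschitz in the supremum norm. Polynomially many bits suffice for both steps. Since $\mathrm E\psi(X_*)$ is a constant, (10) gives the required circuit. □

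Say that a risk measure is *tractable from the moment-generating function* if polynomial-size oracle circuits evaluate it within $2^{-L}$ for every $X$ as in Lemma 4.1. The oracle supplies, to polynomially many bits, only $M$ and requested values of
$$\mathrm E\,e^{\zeta(X-M)},\qquad\operatorname{Re}\zeta\ge0.$$
Here $X$ need not be an independent sum. We can now state the main result.

**Theorem 4.1** *Assume (H). For every divergence function $g$ and every nondegenerate level $\beta$, the following are equivalent:*

(i) *$\mathrm{ER}_{g,\beta}$ is tractable;*

(ii) *$g^*$ can be approximated within $2^{-L}$ on $[-2^L,\min\{2^L,g'(2^L)\}]$ by a sum of $L^{O(1)}$ complex exponentials;*

(iii) *$\mathrm{ER}_{g,\beta}$ is tractable from the moment-generating function.*

*The implications (ii)⇒(i) and (iii)⇒(i) hold without (H).*

*Proof* Lemmas 3.1 and 4.1 give (ii)⇒(i). For an independent sum,
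$$\mathrm Ee^{\zeta(X-M)}=\prod_i\mathrm Ee^{\zeta(X_i-\max X_i)},$$
and the factors have modulus at most one and are computable in polynomial time. This gives (iii)⇒(i).

Suppose that (i) holds. By Proposition 4.1 and Theorem 3.1, $\psi$ has short expansions, which proves (ii). Take such an expansion with index $L'\ge 3L+1$, polynomial in $L$. Up to an error of $2^{-L'}$, each value needed in Lemma 4.1 equals
$$\sum_jc_j\,e^{\zeta_j((M-m)/t-b_{L'})}\;\mathrm E\,e^{(\zeta_j/t)(X-M)}.$$
The two factors following $c_j$ have modulus at most one, so polynomially many bits suffice. This proves (iii). □

Under (H), then, tractability at one nondegenerate level implies tractability at all of them. It also extends to dependent losses with an efficiently computable moment-generating function. One example is the total cost along a finite Markov chain over a polynomial horizon, for which that function is a matrix product.

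For computable data, the circuits can be replaced by algorithms.

**Corollary 4.1** *Assume (H), and let $\beta$ be rational and nondegenerate. Suppose that $b_L$, and $g^*$ on $I_L$, are computable in time polynomial in $L$ and the number of bits. Then the conditions of Theorem 4.1 hold if and only if $\mathrm{ER}_{g,\beta}$ has a bounded-error randomized polynomial-time algorithm.*

*Proof* An algorithm yields circuits. Conversely, the constructions in Lemmas 3.4 and 4.1 are explicit, so it suffices to find the local expansions.

We use the sparse Fourier algorithm of [19]. Let a vector of length $Q=2^p$, with discrete Fourier transform $V$, be given by queries. In time polynomial in $s$, $p$ and $\log(1/\delta)$, the algorithm finds, with probability at least $2/3$, a sparse $V'$ such that
$$\|V-V'\|_2\le2\min_{U\ s\text{-sparse}}\|V-U\|_2+\delta\|V\|_2.$$
Apply it to $Fw$ from Proposition 3.1, with $s$ equal to the polynomial bound on $|\Theta|$ and $\delta=2^{-10L}$. The right-hand side is $O(\sqrt Q\,2^{-2L})$. So the inverse transform of $V'$ is uniformly within $O(2^{-2L})$ of $Fw$, and it can replace $S$ in Step 6. Repeating the algorithm and keeping an output close to most of the others makes the failure probability small enough for all the windows together. □

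## 5 Classical Divergences

The Cressie–Read family is
$$g_r(z)=\frac{z^r-rz+r-1}{r(r-1)},$$
with the limiting functions at $r=0$ and $r=1$. It contains the Neyman ($r=-1$), Burg ($r=0$), Hellinger ($r=1/2$), Kullback–Leibler ($r=1$) and Pearson ($r=2$) divergences. The case $r=1$ gives the EVaR.

**Proposition 5.1** *Let $g=g_r$ with rational $r\le1$, or let $g(z)=z\ln z-(z+1)\ln\frac{z+1}2$ (Jensen–Shannon). At every rational nondegenerate level, $\mathrm{ER}_{g,\beta}$ has a deterministic polynomial-time algorithm.*

*Proof* For $r<1$ with $r\ne0$, the conjugate is
$$\psi(x)=\frac{(1-(1-r)x)^{r/(r-1)}-1}{r},\qquad x<\frac1{1-r}.$$
The Burg, Kullback–Leibler and Jensen–Shannon conjugates are $-\ln(1-x)$, $e^x-1$ and $-\ln(2-e^x)$. In each case, $\psi$ is holomorphic and bounded by $2^{O(L)}$ on $\{\operatorname{Re}x\le b_L,\ |x|\le2^{L+1}\}$.

If $[a-y,a+y]\subseteq I_L$, this region contains the disc $|x-a|\le y$. By Cauchy's estimates, a Taylor polynomial of degree $O(L)$ in $u=(x-a)/y$, with coefficients bounded by $2^{O(L)}$, is within $2^{-L-1}$ of $\psi$ for $|u|\le1/2$. Replace $u$ by $\sin(\varepsilon u)/\varepsilon$, where $\varepsilon=2^{-CL}$ and $C$ is large. This gives short local expansions, computable in polynomial time. Lemmas 3.4 and 4.1 complete the algorithm. □

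The criterion also has a simple negative test, which looks only at $g$ near zero.

**Proposition 5.2** *Suppose that $g$ has a nondegenerate level, that $g(0)$ and $g'(0)$ are finite, and that*
$$g(z)\le g(0)+g'(0)z+Cz^{1+\delta}$$
*for small $z>0$ and some $C,\delta>0$. Then $N_{g^*}(L)\ge2^{cL}$ for some $c>0$ and all large $L$. Under (H), $\mathrm{ER}_{g,\beta}$ is intractable at every nondegenerate level.*

*Proof* Put $\varphi(x)=\psi(g'(0)+x)+g(0)$. Then $\varphi(x)=0$ for $x\le0$, and $\varphi(x)\ge c_1x^{1+1/\delta}$ for small $x>0$. Since $g$ is not affine on its domain, there is $d>0$ with $[g'(0)-d,g'(0)+d]\subseteq I_L$ for all large $L$.

Let $n=2N_\psi(L)+2$ and $h=d/n$. The $n\times n$ matrix with entries $\varphi((i-j+1)h)$ is triangular, with determinant $\varphi(h)^n$, and its norm is $O(n)$. Its entries are within $2^{-L}$ of those of a matrix of rank at most $n/2$. So half of its singular values are at most $n2^{-L}$, and therefore
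$$c_1^2(d/n)^{2+2/\delta}\le\varphi(h)^2\le O(n^22^{-L}).$$
This forces $n$ to be exponential in $L$. The last assertion follows from Theorem 4.1. □

Thus, under (H) and at nondegenerate levels, a Cressie–Read measure with rational $r$ is tractable exactly when $r\le1$. The EVaR lies on the boundary.

Proposition 5.2 also covers total variation, $g(z)=|z-1|$, and the Le Cam divergence, $g(z)=(z-1)^2/(z+1)$. Since
$$(\sqrt z-1)^2\le\frac{(z-1)^2}{z+1}\le2(\sqrt z-1)^2,$$
two divergences within a factor of two of each other can fall on opposite sides.

Tractability does not require $g^*$ to be analytic. Define $\psi$ by
$$\psi''(x)=c\,e^x\Big(2+\sum_{j\ge1}2^{-j}\cos(4^jx)\Big),\qquad\psi'(-\infty)=0,\quad\psi(0)=0,$$
with $c$ chosen so that $\psi'(0)=1$, and let $g=\psi^*$. On $I_L$ we have $e^x=O(2^L)$, so truncating the series gives $N_\psi(L)=O(L)$. The resulting risk measures are tractable, although $\psi''$ is nowhere differentiable [20].

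These conclusions carry over to the problem of minimizing $\mathrm{ER}_{g,\beta}(\sum_iw_iX_i)$ over a rational polytope of weights $w$. The objective is convex and Lipschitz, so the ellipsoid method reduces its minimization to evaluation [21]. Conversely, evaluation is the case in which the polytope is a single point.

## 6 Concluding Remarks

Under the nonuniform exponential time hypothesis, we have characterized the g-entropic risk measures, at nondegenerate levels, that can be evaluated to high accuracy for independent sums. Several classical divergences besides the relative entropy have this property. In every case the moment-generating function suffices for the computation, as it does for the EVaR.

The negative results concern costs polynomial in the number of digits. They do not exclude approximation schemes whose cost is polynomial in the reciprocal of the error. Our reductions also use summands whose supports grow with the instance. It remains open whether the same criterion governs sums of two-point variables, and whether a comparable characterization exists for all law-invariant coherent risk measures.
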